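\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\title[The Price of a Disputed Proof]{The Price of a Disputed Proof:\\
Optimal Disclosure in Proof Markets\\ with a Library of Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SPRIG protocol of Carr\'e, Gabriel, Hongler, Lacerda and Capano verifies a proof by expanding only its disputed steps. It rests on the assumption that proofs can be arranged in well-balanced trees. We show that this can fail completely for proofs that cite accepted facts by their statements. For every $\eta>0$, there are $N$-bit proofs, which merely add up short congruences, such that every structured proof of the same conclusion from the same facts has a branch of at least $(1-\eta)N$ bits.

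We then determine what other mechanisms can achieve. Fix the logical skeleton of a proof and give its objects $b$-bit names, with $b$ at least a constant times the squared logarithm of the skeleton's size. Suppose that the judge reaches the library only by looking up facts, that it exchanges at most $2^{\sqrt b}$ bits with the claimer and the library, and that an honest claimer relies only on her own proof. Up to a factor $1+O(b^{-1/2})$ and an additive constant, the optimal expected disclosure is $\delta bD$ for transparent mechanisms, and $\delta bR$ when secrets and sealed deposits are allowed. Here $D$ and $R$ are the deterministic and randomized query complexities of finding a violated step of the skeleton. Stakes and bounties enter only through the audit probability $\delta$.

Finally, with a sealed deposit, any proof made of $n$ self-contained lines with at most two premises each can be audited as written by opening $O(\sqrt n)$ lines. In the above model this order is optimal, while transparent mechanisms can need $\Omega(n/\log n)$.
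\end{abstract}
\maketitle

\section{Introduction}

\subsection{Structured Proofs}

In the SPRIG protocol \cite{sprig}, a claimer splits a theorem into lemmas, a skeptic pays to question one of them, and the process repeats until one side concedes or a machine can decide. With $L$ levels and claims of length $\lambda$, a chain of questions discloses about $L\lambda$ symbols of a tree that may contain about $\lambda^{L}$.

This saving depends on an assumption stated in \cite[Section 1.2.5]{sprig}: that known derivations can be given the shape of well-balanced trees. An ordinary proof need not have this shape, since it reuses its lemmas and its objects. On the other hand, the claimer may invent new definitions, quantify, and reorganize the argument at will, and the designer may add lotteries, secret questions or cryptography. Two questions arise:
\begin{itemize}
\item Can every proof be balanced?
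\item How much of a proof must be disclosed under the best possible mechanism, and how does this depend on the money at stake?
\end{itemize}

\subsection{Proofs that Cite a Library}

The root of a SPRIG instance has the form $\mathbf{A}_*\implies\bC$, where $\mathbf{A}_*$ contains axioms, hypotheses and accepted results. We call the part of $\mathbf{A}_*$ beyond the axioms the \emph{library}. It is inherited for free, and a fact is cited by stating it. We answer both questions in this setting, for proofs whose objects have names of at least polylogarithmic length. Section \ref{sec:model} gives the precise model. No hardness assumption is used.
\begin{itemize}
\item Some elementary proofs cannot be balanced at all. In every structured version, a single branch is almost as long as the original proof (Corollary \ref{cor:parity}).
\item For every proof skeleton we find the optimal expected disclosure, including its leading constant (Theorem \ref{thm:main}). We do so both for transparent mechanisms, in which everything is public, and for general ones. In both cases the best use of money is to audit less often.
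\item Sealing the proof in advance can give a nearly quadratic gain. It leads to a simple protocol for proofs made of self-contained lemmas, which requires no balancing and has optimal order (Theorem \ref{thm:sqrt} and Corollary \ref{cor:lemma}).
\end{itemize}
These results concern the worst case, or generic names. They do not say that any particular proof in the literature is hard to balance.

\subsection{Debates, Audits and Lifting}

\subsubsection{Debates and Audits}

SPRIG is close to debate \cite{ica,bip}. Brown-Cohen et al.\ \cite{dqc} show that the judge of a debate needs to read very few bits. Their debaters, however, exchange an entire computation, which is the cost that SPRIG tries to avoid and that we measure. Li, Xun, Chen and Brown-Cohen \cite{sensitive} prove an instance-optimal lower bound for a given decomposition and a challenger with few oracle queries. There, as in the obfuscated arguments problem \cite{barnes}, the challenger cannot tell which subclaim is false. Our lower bounds hold for all decompositions and for a skeptic who can evaluate every statement in his countermodel. The trade between penalties and audit probabilities goes back to Becker \cite{becker}.

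\subsubsection{Communication and Lifting}

Our reductions follow the ideas of Karchmer and Wigderson \cite{kw} and of the prover--adversary game of Pudl\'ak and Buss \cite{pb}. They lead to the search for a violated constraint \cite{lnnw}, composed with the index function. Raz and McKenzie \cite{rm} and G\"o\"os, Pitassi and Watson \cite{gpw} relate the deterministic and randomized communication of such problems to query complexity, up to constant factors. See \cite{rnv} for real communication.

Combined with our reductions, \cite{rm,gpw} would give constant-factor versions of Theorem \ref{thm:tree} and of Theorem \ref{thm:main}(ii), with both parties' bits charged. We use the partition and the potential function of \cite{gpw}. Our simulation adds two things. It attains the constant $1$ while charging only one party's expected number of bits. It also handles games with chance moves, for which it gives an expected-cost bound in terms of \emph{deterministic} query complexity.

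\subsection{Outline}
\begin{itemize}
\item In Section \ref{sec:model}, skeletons, structured proofs and mechanisms are defined.
\item In Section \ref{sec:results}, the two general theorems are stated and discussed.
\item In Section \ref{sec:appl}, they are applied, and the square-root protocol is presented.
\item In Appendices \ref{app:walk}--\ref{app:examples}, the remaining proofs are given.
\end{itemize}

\section{Proofs and Mechanisms}\label{sec:model}

\subsection{Prologue}

Claimer (she) knows $n$ accepted congruences whose sum says that an integer $\tau$ is even. Skeptic (he) imagines a world in which $\tau$ is odd. One of her congruences is false in his world, but he does not know which ones she has in mind. She could state the sum of half of them as a lemma. However, if the two halves share many unknowns, this lemma is long. The question is whether a cleverer way of talking can find their disagreement quickly.

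\subsection{Skeletons and Libraries}

\begin{defn}
A \emph{skeleton} $\Phi$ consists of a set $V$ of $n$ slots, a set of values $\cA=\F_2^{a}$, and constraints $\varphi_1,\dots,\varphi_m$ that no $z\in\cA^V$ satisfies simultaneously. Each $\varphi_j$ is a condition on a specified nonempty set of slots $V_j$.

An algorithm that queries the values $z_v$ \emph{exposes} $\varphi_j$ if it has queried all of $V_j$ and the answers violate $\varphi_j$. Let $D(\Phi)$ be the least worst-case number of queries with which a deterministic algorithm always exposes a constraint. Let $R(\Phi)$ be the least worst-case expected number for a randomized algorithm that always does so.
\end{defn}

A proof is obtained by placing a named object in each slot. Throughout, logarithms are in base $2$, and names have $b$ bits, where for an integer $h$
\begin{equation}\label{eq:H}
b=h^2,\qquad h\ge100,\qquad nm|\cA|\le2^{h/2}.
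\end{equation}
For $v\in V$ and $u\in\{0,1\}^b$, the symbol $P_v(u)$ denotes an unspecified element of $\cA$. The theorem $\bC$ is a further unspecified proposition.

\begin{defn}
For each $j$ and each tuple of names $u=(u_v)_{v\in V_j}$, the \emph{fact} $f_{j,u}$ is a statement which, when $\bC$ is false, is equivalent to $\varphi_j\big((P_v(u_v))_{v\in V_j}\big)$. Different labels $(j,u)$ give different statements. A \emph{library} is a set of facts.
\begin{itemize}
\item A \emph{naming} is an element $x$ of $\cX=(\{0,1\}^b)^V$. Its facts $F(x)=\{f_{j,x_{V_j}}:j\le m\}$ entail $\bC$, since $\Phi$ is unsatisfiable.
\item A \emph{countermodel} is a family $y$ of maps $y_v:\{0,1\}^b\to\cA$. It interprets $P_v$ as $y_v$ and $\bC$ as false. We write $\cY$ for the set of countermodels, $\cL_y$ for the set of facts true in $y$, and $y(x)=(y_v(x_v))_{v\in V}$.
\end{itemize}
A library fails to entail $\bC$ exactly when it is contained in some $\cL_y$.
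\end{defn}

\subsection{Branch Length}\label{subsec:branch}

We use the format of \cite[Section 2.2.1]{sprig}. A \emph{structured proof} is a tree of claims. An inner claim introduces definitions, which are abbreviations, and lists its children. Each child inherits its parent's assumptions and may also assume the conclusions of earlier siblings. The last child has the parent's conclusion. A leaf carries a machine-level proof, which states the assumptions that it uses.

The \emph{length of a branch} is the total number of bits in its claims, leaf included. Inherited assumptions are not charged again. We require only two things of the logic system.
\begin{enumerate}
\item[(L1)] Each countermodel $y$ extends to a model $M_y$ of the axioms, and machine-level proofs preserve truth in $M_y$.
\item[(L2)] Claims have a self-delimiting encoding with at least one bit per statement. The text of a branch determines the statements on it, independently of the library.
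\end{enumerate}
For instance, (L1) holds for ZFC, if consistent, with $P_v$ and $\bC$ as new symbols. Condition (L2) allows citation by a fixed catalogue number. It excludes a phrase like `the fifth fact of the library, whatever it is'.

\subsection{Mechanisms}

Let $B>0$ be the benefit due to a correct claimer, $\sigma>0$ the most she can lose, and $\beta\ge0$ the most she can earn beyond $B$. Her payoff lies in $[-\sigma,B+\beta]$. Set
\[
W=B+\beta+\sigma,\qquad\delta=B/W.
\]

\begin{defn}
A \emph{mechanism} is a randomized judge, through whom all communication passes and who finally sets Claimer's payoff. Claimer may make sealed deposits of any length, which she cannot alter afterwards. The judge communicates freely with Skeptic and makes requests of three kinds, each answered by one bit:
\begin{itemize}
\item it sends a string to Claimer, who replies;
\item it opens a specified bit of a deposit;
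\item it looks up whether the fact with a specified label is in the library.
\end{itemize}
The \emph{disclosure} is the number of requests. In every run, the requests, their answers and a stop signal, written in a fixed prefix-free code, must total at most $2^h$ bits.
\end{defn}

There is no limit on anyone's computing power, or on what Skeptic tells the judge.

\begin{defn}
A \emph{transparent mechanism} is a game of perfect information with binary moves by Claimer, Skeptic and chance. Each leaf lists facts to be looked up, and the payoff is a nondecreasing function of the set of those found in the library. The disclosure is the number of Claimer's moves and lookups. There are at most $2^h$ moves and lookups in any run.
\end{defn}

\begin{defn}
A mechanism of either kind is \emph{correct} if the following hold.
\begin{description}
\item[Completeness] For each naming $x$, Claimer has an \emph{honest strategy}, depending only on $x$, whose expected payoff is at least $B$ against every Skeptic and in every library containing $F(x)$.
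\item[Soundness] For each library that does not entail $\bC$, Skeptic has a strategy that holds every Claimer to an expected payoff of at most $0$.
\end{description}
Its \emph{cost} is the supremum of the honest strategies' expected disclosure, over all $x$, all strategies of Skeptic, and all libraries containing $F(x)$.
\end{defn}

\section{The Price of a Proof}\label{sec:results}

\subsection{Results}

The first theorem concerns the trees on which SPRIG is played.

\begin{thm}\label{thm:tree}
Assume \eqref{eq:H}, (L1) and (L2), and let $44/h\le\eta<1$. For all but a fraction $8/(\eta bD(\Phi))$ of the namings $x$, every structured proof of $\bC$ from $F(x)$ has a branch longer than $(1-\eta)\,b\,D(\Phi)$.
\end{thm}

The second theorem solves the design problem.

\begin{thm}\label{thm:main}
Let $\Phi$ be any skeleton, assume \eqref{eq:H}, and let $B,\sigma>0$ and $\beta\ge0$.
\begin{enumerate}
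\item[(i)] The infimum $K_{\mathrm{tr}}$ of the costs of correct transparent mechanisms satisfies
\[
(1-25/h)\,\delta\,b\,D(\Phi)-3\ \le\ K_{\mathrm{tr}}\ \le\ \delta\,\big(b\,D(\Phi)+1\big).
\]
\item[(ii)] The infimum $K_{\mathrm{all}}$ of the costs of correct mechanisms satisfies
\[
(1-25/h)\,\delta\,b\,R(\Phi)-3\ \le\ K_{\mathrm{all}}\ \le\ \delta\,\big(b\,R(\Phi)+1\big).
\]
\end{enumerate}
\end{thm}

Theorem \ref{thm:tree} and the lower bounds are proved in Appendix \ref{app:lower}.

\subsection{The Optimal Mechanisms}

We now prove the upper bounds. With probability $1-\delta$, the judge asks nothing and pays $B\sigma/(\sigma+\beta)$. This contributes $\delta\sigma$ to Claimer's expected payoff. With probability $\delta$, it holds an audit that ends with one lookup. It pays $B+\beta$ if the fact is in the library, and $-\sigma$ otherwise.
\begin{itemize}
\item In the transparent audit, the judge runs an optimal deterministic query algorithm. To answer a query at $v$, Claimer announces $x_v$ and Skeptic announces $z_v$. Once $\varphi_j$ is exposed, the judge looks up $f_{j,x_{V_j}}$.
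\item In the general audit, Claimer first deposits $x$ and Skeptic gives the judge a countermodel $y$. The judge runs an optimal randomized algorithm on $z=y(x)$, opening $x_v$ when $v$ is queried, and makes the same lookup.
\end{itemize}
Missing data are read as zeros. An honest Claimer always passes, and expects $\delta\sigma+\delta(B+\beta)=B$. If the library lies in $\cL_y$, a Skeptic who uses $z_v=y_v(x_v)$ makes every Claimer fail, so she expects $0$. The costs are as stated, and \eqref{eq:H} ensures the limit of $2^h$ bits. \qed

\subsection{Discussion}

\begin{rem}
The lower bound in (ii) uses soundness only against Claimer's honest strategies, played in libraries where their facts are missing. It therefore also applies to mechanisms that are sound only against efficient claimers, provided that the honest strategies are efficient. Moreover, the Skeptic who causes the cost is sincere. He follows the prescribed strategy for a countermodel that he wrongly believes to fit the library.
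\end{rem}

\begin{rem}
The restriction on access to the library matters. A judge holding a trusted digest of the whole library could ask for a succinct cryptographic argument about that digest. Such a judge is outside our model.
\end{rem}

\section{Applications and Outlook}\label{sec:appl}

\subsection{Proofs that Cannot be Balanced}

Take a $d$-regular bipartite graph between $n$ slots and a set $J$ of $n$ constraints, and fix $j_0\in J$. The value $z_v$ is a vector of even weight indexed by the $d$ neighbors of $v$, so that $\cA\cong\F_2^{d-1}$. The \emph{parity skeleton} has the constraints
\[
\varphi_j:\quad\sum_{v\sim j}z_v(j)\equiv\mathbf{1}_{\{j=j_0\}}\pmod 2.
\]
Their sum reads $0\equiv1$. Let $\bC$ be `$\tau$ is even'. The fact $f_{j,u}$ says that $\sum_{v\sim j}P_v(u_v)(j)$ is congruent to $\tau$ if $j=j_0$, and to $0$ otherwise.

To prove $\bC$ from $F(x)$, one abbreviates the $n$ names, states the $n$ congruences, and adds them. Fix $d$ and take $h=\lceil\log^2n\rceil$. In a system with a rule for adding congruences, this proof has
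\[
N=nb+O(n\log n)=(1+o(1))\,nb
\]
bits, and each fact has $O(\log^4N)$ bits.

\begin{prop}\label{prop:parity}
For every $\eta\in(0,1/2)$ there is a $d$ such that, for infinitely many $n$, some parity skeleton of degree $d$ has $D(\Phi)\ge R(\Phi)\ge(1-2\eta)n$.
\end{prop}

Applying Theorems \ref{thm:tree} and \ref{thm:main} and rescaling $\eta$ gives the following.

\begin{cor}\label{cor:parity}
For every $\eta>0$ and infinitely many $N$, the $N$-bit proofs above can be chosen so that:
\begin{enumerate}
\item[(i)] In any logic system satisfying (L1) and (L2), for all but an $o(1)$ fraction of the namings $x$, every structured proof of $\bC$ from $F(x)$ has a branch longer than $(1-\eta)N$.
\item[(ii)] Every correct mechanism has cost at least $(1-\eta)\delta N-3$.
\end{enumerate}
\end{cor}

Suppose that SPRIG is run on one of these instances with length limits summing to at most $(1-\eta)N$ bits. Then Skeptic can defeat this correct claim, by always questioning a child that has no valid subtree within the limits. So the designer needs $L\lambda$, rather than $\lambda^L$, to be about $N$. By (ii), for large $\delta N$, no correct mechanism is appreciably better than demanding the whole proof with probability $\delta$.

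\subsection{A Square-Root Protocol}

In the parity proof, the short lines depend on a long list of definitions. More can be done when each line stands on its own.

Call a proof \emph{self-contained of width $w$} if it is a list of sentences in a fixed public context, ending with $\bC$. Each line is an axiom, a cited fact, or the consequence of at most two earlier lines by a truth-preserving rule. Each line, with its justification, takes $w$ bits.

Let $n$ be the number of lines and $t=\lceil\sqrt n\rceil$. Take $\beta=0$ and $\sigma\ge B$, so that $\delta\le1/2$.
\begin{enumerate}
\item Claimer deposits her proof. With probability $1-2\delta$, she is paid $B$ and the protocol ends.
\item Otherwise, the judge opens the last line and $t$ independent uniform lines. If the last line is not $\bC$, she is paid $-\sigma$. If it is, Skeptic selects an opened line.
\item The judge checks the selected line's justification, opening its premises or looking it up as needed. If the check fails, she is paid $-\sigma$. If it succeeds, Skeptic selects a premise and this step is repeated.
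\item She is paid $B$ after $t$ successful checks, or as soon as no premise is selected.
\end{enumerate}
Sampling followed by descent is the idea of Aldous's algorithm for local search \cite{aldous}. The deposit makes it work against a dishonest Claimer, who could otherwise adapt her proof to the sample.

\begin{thm}\label{thm:sqrt}
In this protocol, a Claimer with a valid self-contained proof of $n$ lines and width $w$ always receives $B$. If the axioms and the library have a model in which $\bC$ is false, a Skeptic who evaluates the opened lines in that model holds every Claimer to an expected payoff of at most $0$. The expected disclosure is at most $2\delta\big((3\lceil\sqrt n\rceil+1)w+1\big)$.
\end{thm}

\begin{proof}
The first and last assertions are immediate. Fix a deposit ending in $\bC$, and count ill-formed lines as false. Skeptic selects the earliest false line opened in step 2, and afterwards always selects a false premise. This is possible, since a false line that passes its check has an earlier false premise. Hence he wins if he starts at one of the first $t$ false lines. This is certain if there are at most $t$ false lines. Otherwise it has probability at least $1-(1-t/n)^t>1/2$. So Claimer expects at most $B-\delta(B+\sigma)=0$.
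\end{proof}

For the lower bounds, take an $n$-vertex acyclic graph in which each vertex has at most two predecessors, called its premises, and mark one vertex as the top. Its \emph{lemma skeleton} has values true and false. Its constraints say that each vertex is true if all its premises are, and that the top is false. The facts are implications such as $P_v(u)\wedge P_{v'}(u')\Rightarrow P_{v''}(u'')$ and $P_{\mathrm{top}}(u)\Rightarrow\bC$. Modus ponens gives a self-contained proof of $\bC$ from $F(x)$ with $O(n)$ lines and width $O(b)$.

\begin{prop}\label{prop:lemma}
Every lemma skeleton has $R=O(\sqrt n)$. For infinitely many $n$, some lemma skeleton has $R=\Omega(\sqrt n)$. For infinitely many $n$, some lemma skeleton has $D=\Omega(n/\log n)$.
\end{prop}

These query bounds are known in substance \cite{aldous,gp,rm,ptc}. Short proofs are included in Appendix \ref{app:examples}. Theorem \ref{thm:main} now gives the following.

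\begin{cor}\label{cor:lemma}
Assume \eqref{eq:H}. There is a family of lemma skeletons on which every correct mechanism costs $\Omega(\delta b\sqrt n)-3$, so the order in Theorem \ref{thm:sqrt} is optimal. There is also a family on which every correct transparent mechanism costs $\Omega(\delta bn/\log n)-3$, although a sealed deposit achieves $O(\delta b\sqrt n)$.
\end{cor}

\subsection{Outlook}

We have not determined the price for names shorter than \eqref{eq:H} allows, or for mechanisms that have secret moves but no deposits. We have also measured guarantees against all opponents, rather than equilibrium behavior. Bounties can make disputes rare, and our results describe what a dispute can cost when it occurs.

\section{Conclusion}

For proofs that cite a library, the balanced trees on which SPRIG relies need not exist. In our model, the least possible disclosure is the product of an audit probability, the length of a name, and a query complexity of the proof's skeleton. Money controls the first factor. Secrecy and commitment change the last one from deterministic to randomized, and to leading order they can do nothing more.

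\appendix

\section{Simulating a Dispute}\label{app:walk}

Throughout the appendices, $\varepsilon=2^{-3h}$. A distribution $\mu$ on $\cX$ is \emph{$\kappa$-dense on $U\subset V$} if $\mu(x_S=u)\le2^{-\kappa|S|}$ for all $S\subset U$ and all $u$.

\subsection{Two Lemmas}

The first lemma is the density-restoring partition of \cite{gpw}.

\begin{lem}\label{lem:partition}
For any $\mu$ and $U$, the support of $\mu$ has a partition $X^1,X^2,\dots$, with sets $S_i\subset U$, such that $x_{S_i}$ is constant on $X^i$ and $\mu(\,\cdot\mid X^i)$ is $20h$-dense on $U\setminus S_i$. Moreover,
\[
\sum_i\mu(X^i)\Big(\log\frac1{\mu(X^i)}-20h|S_i|\Big)\le2.
\]
\end{lem}

\begin{proof}
Let $t_i$ be the mass not covered by $X^1,\dots,X^{i-1}$, and condition on this remainder. Choose a maximal $S_i\subset U$ for which some value of $x_{S_i}$ has conditional probability at least $2^{-20h|S_i|}$. The empty set qualifies, so $S_i$ exists. Let $X^i$ consist of the remaining points with that value. Maximality gives density. Since $\mu(X^i)\ge t_i2^{-20h|S_i|}$, the sum is at most
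\[
\sum_i(t_i-t_{i+1})\log(1/t_i)\le\int_0^1\log(1/t)\,dt<2.\qedhere
\]
\end{proof}

For a distribution $\pi$ on $\cY$, call $x$ \emph{$(\pi,U)$-uniform} if, for $y\sim\pi$, the vector $y(x)_U$ takes each value with probability between $(1-\varepsilon)|\cA|^{-|U|}$ and $(1+\varepsilon)|\cA|^{-|U|}$.

\begin{lem}\label{lem:uniform}
Let $\mu$ be $16h$-dense on $U$, and suppose that $\pi(y)\le2^{\theta}/|\cY|$ for all $y$, where $\theta=2^{h+2}$. Then $x\sim\mu$ is $(\pi,U)$-uniform with probability at least $1-2^{-3h}$.
\end{lem}

\begin{proof}
Fix a nonzero $s\in\cA^U$, with support $S$ of size $k$. For $v\in S$ put $\xi_{v,u}(y)=(-1)^{\langle s_v,y_v(u)\rangle}$. When $y$ is uniform on $\cY$, these are independent uniform signs. Define
\[
\gamma_s(x_S)=\E_{y\sim\pi}\prod_{v\in S}\xi_{v,x_v}(y),\qquad
g=\sum_{u}\mu(x_S=u)\,\operatorname{sign}(\gamma_s(u))\prod_{v\in S}\xi_{v,u_v}.
\]
Then $\E_\mu|\gamma_s|=\E_\pi g$. With norms taken under the uniform measure, $\|g\|_2^2\le\sum_u\mu(x_S=u)^2\le2^{-16hk}$. The hypercontractive inequality \cite[Theorem 9.21]{odonnell} states that $\|g\|_\theta\le(\theta-1)^{k/2}\|g\|_2$ for a polynomial of degree at most $k$ in independent uniform signs. Hence
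\[
\E_\mu|\gamma_s|\le(\E_\pi|g|^\theta)^{1/\theta}\le2\|g\|_\theta\le2\cdot2^{(h/2+1-8h)k}.
\]
At most $(n|\cA|)^k\le2^{hk/2}$ vectors $s$ have support of size $k$. Therefore
\[
\E_\mu\sum_{s\ne0}|\gamma_s|\le2\sum_{k\ge1}2^{(1-7h)k}\le2^{3-7h}.
\]
By Markov's inequality, $\sum_{s\ne0}|\gamma_s|\le\varepsilon$ except with probability $2^{3-4h}\le2^{-3h}$. Fourier inversion concludes.
\end{proof}

\subsection{The Walk}

A \emph{protocol} is a binary tree of depth at most $2^h$ whose nodes belong to Alice, Bob or chance. At each of her nodes, Alice moves with probabilities depending on $x\in\cX$. At each of his nodes, Bob's move is a function of $y\in\cY$. Each node $\nu$ also carries a weight function $\omega_\nu:\cY\to[1,2]$, equal to $1$ unless specified.

The \emph{walk} draws $x$ uniformly and descends the tree without choosing a $y$. It queries slots, and receives answers $z_v$ that depend only on the queries made so far. Its \emph{record} consists of the moves, the answers, and the parts announced below. It maintains:
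\begin{itemize}
\item the set $Q$ of queried slots, initially empty, and its complement $U$;
\item a set $Y$ of countermodels, initially $\cY$;
\item the conditional law $\mu$ of $x$ given the record.
\end{itemize}
Alice and chance move as in the protocol. At a node of Bob, the walk plays the move of a fresh uniform element of $Y$, and keeps in $Y$ only the countermodels making that move.

After every $h$-th move of Alice, and on reaching a leaf, there is a \emph{checkpoint}. At a checkpoint at node $\nu$, a naming is \emph{regular} if it is $(\pi,U)$-uniform both for $\pi$ uniform on $Y$ and for $\pi$ proportional to $\omega_\nu$ on $Y$. Here $Y$ and $U$ are taken at the start of the checkpoint. The walk then does the following.
\begin{enumerate}
\item It applies Lemma \ref{lem:partition} to $\mu$ and $U$, and announces the part $X^i$ containing $x$.
\item It queries the slots of $S=S_i$ and adds them to $Q$.
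\item If $X^i$ contains no regular naming, it aborts. Otherwise it keeps in $Y$ only those $y$ with $y(x)_S=z_S$.
\end{enumerate}
The set $Y$ is determined by the record, so only Alice's moves and the announcements change $\mu$. The names $x_S$ are constant on $X^i$. Thus, if there is no abort,
\begin{equation}\label{eq:keep}
\text{step 3 keeps a fraction }(1\pm\varepsilon)|\cA|^{-|S|}\text{ of }Y\text{, under either weighting.}
\end{equation}
At most $n$ checkpoints have $S\neq\emptyset$, and the others leave $Y$ unchanged. The walk is \emph{clean} if $x$ itself is regular at every checkpoint. A clean walk does not abort.

\begin{lem}\label{lem:walk}
Let $q$ be the final size of $Q$, and $c$ the number of Alice's moves in the walk.
\begin{enumerate}
\item[(a)] The walk is clean with probability at least $1-4\cdot2^{-2h}$.
\item[(b)] $(b-20h)\,\E q\le(1+2/h)\,\E c+2$.
\item[(c)] Suppose that the walk does not abort, and that $f_{j,u}\in F(x')$ for every $x'$ in the support of the final $\mu$. If $f_{j,u}\notin\cL_y$ for some $y$ in the final $Y$, then $\varphi_j$ is exposed.
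\end{enumerate}
\end{lem}

\begin{proof}
(a) Initially and after each checkpoint, $\mu$ is $20h$-dense on $U$. Let $p$ be the product of the probabilities of Alice's moves from then until the next checkpoint, each conditional on the preceding record. A binary move at most doubles the expectation of $1/p$, so $\E[1/p]\le2^h$. Thus $p\ge2^{-4h}$ except with probability $2^{-3h}$. By Bayes' rule, $\mu$ has grown pointwise by a factor of at most $1/p$. So, outside this exception, it is $16h$-dense on $U$ when the next checkpoint begins.

Let $r$ be the product of the fractions of $Y$ kept at Bob's nodes over the whole walk. In the same way, $\E[1/r]\le2^{2^h}$, so $r\ge2^{-2^{h+1}}$ except with probability $2^{-2^h}$. Outside this exception, \eqref{eq:keep} gives at every checkpoint
\[
|Y|/|\cY|\ge r(1-\varepsilon)^n|\cA|^{-n}\ge2\cdot2^{-\theta},
\]
and then both weightings satisfy the hypothesis of Lemma \ref{lem:uniform}.

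Whether the hypotheses of that lemma hold at a checkpoint is determined by the record. When they do, $x$ is irregular with conditional probability at most $2\cdot2^{-3h}$. There are at most $2^h$ checkpoints, so the total probability of failure is at most $3\cdot2^{-2h}+2^{-2^h}$.

(b) Let $\Delta=b|U|+\log\max_{x'}\mu(x')$. It starts at $0$. It is never negative, because $x_Q$ is constant on the support of $\mu$. A move of Alice with conditional probability $p$ raises $\Delta$ by at most $\log(1/p)$, hence by at most $1$ in expectation. By Lemma \ref{lem:partition}, a checkpoint raises $\Delta+(b-20h)|Q|$ by at most $2$ in expectation. There are at most $c/h+1$ checkpoints, and (b) follows by summing.

(c) The names in $V_j$ are constant under the final $\mu$, which is $20h$-dense on $U$. So $V_j\subset Q$. Every $y$ in the final $Y$ has $y(x)_Q=z_Q$. Hence $f_{j,u}\notin\cL_y$ means that the answers violate $\varphi_j$.
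\end{proof}

\section{The Lower Bounds}\label{app:lower}

We use two elementary facts about queries.
\begin{description}
\item[Adversary] There is a way of answering queries under which no constraint is exposed before $D(\Phi)$ slots have been queried. It suffices to choose each answer so as to maximize the remaining deterministic complexity.
\item[Repetition] Suppose that a randomized algorithm, on every $z$, makes at most $\kappa$ queries in expectation and exposes a constraint with probability at least $p$. Then $R(\Phi)\le\kappa/p$, by independent repetition until success.
\end{description}

\subsection{Proof of Theorem \ref{thm:tree}}

Write $D=D(\Phi)$ and $s=(1-\eta)bD$. Call $x$ \emph{short} if $\bC$ has a structured proof from $F(x)$ with all branches of length at most $s$. Fix one such proof for each short $x$, and let $\rho$ be the fraction of short namings.

Consider the following protocol. Alice says whether $x$ is short, and stops if it is not. Otherwise she sends the root claim. Bob indicates, in unary, the first child whose conclusion is false in $M_y$. Alice sends the claim for that child, and so on down to a leaf. By (L2), this is well defined and has depth at most $2s+1\le2^h$.

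By induction, the current conclusion is false in $M_y$, and all conclusions inherited as assumptions are true in $M_y$. In particular, Bob always has a move, since the last child repeats the current conclusion. By (L1), the leaf uses an assumption $f$ that is false in $M_y$. It is neither an axiom nor an inherited conclusion. Hence $f\in F(x')$ for every $x'$ whose fixed proof contains this branch.

Run the walk with the adversary's answers. Suppose that it is clean and that $x$ is short. Any $y$ in the final $Y$ makes exactly the moves taken by the walk at Bob's nodes. The previous paragraph and Lemma \ref{lem:walk}(c) then show that a constraint is exposed, so $q\ge D$. Since $\E c\le1+\rho s$, Lemma \ref{lem:walk} gives
\[
(b-20h)\,D\,(\rho-4\cdot2^{-2h})\le(1+2/h)(1+\rho s)+2.
\]
Using $bD\le h^22^{h/2}$, we get $(\eta-22/h)\rho bD\le4$. As $\eta\ge44/h$, the theorem follows. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}(i)}

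If $\delta<2^{-h}$, both lower bounds of Theorem \ref{thm:main} are negative. We therefore assume $\delta\ge2^{-h}$ here and in the next subsection.

Take a correct transparent mechanism of cost $K$. Let $\mathrm{val}_\nu(y)$ be the value of the game from node $\nu$ when the library is $\cL_y$. Soundness says that $\mathrm{val}_{\mathrm{root}}(y)\le0$ for all $y$.

Define a protocol as follows. Alice plays the honest strategy for $x$, in behavioral form, which is possible by Kuhn's theorem. Bob moves to a child minimizing $\mathrm{val}(y)$. Below each leaf of the game, Alice announces for each listed fact whether it lies in $F(x)$. These extra nodes inherit the leaf's value. Set
\[
\omega_\nu(y)=1+(\mathrm{val}_\nu(y)+\sigma)/W,
\]
and run the walk with the adversary's answers.

For each fixed $x$, the walk's moves at Bob's nodes form a randomized strategy for Skeptic, which we complete arbitrarily after an abort. Let $G$ be Claimer's resulting payoff in the library $F(x)$. Completeness and the definition of cost give
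\[
\E G\ge B,\qquad\E c\le K.
\]

Let $Z$ be the average of $\mathrm{val}_\nu(y)$ over $y\in Y$, where $\nu$ is the current node, and freeze $Z$ at an abort. It starts at or below $0$.
\begin{itemize}
\item A move of Alice does not increase $Z$, since the value at her node is a maximum over its children.
\item A move of chance preserves $Z$ in expectation.
\item So does a move of Bob. Each child is chosen in proportion to the number of $y$ that move there, and each such $y$ keeps its value.
\item By \eqref{eq:keep}, a checkpoint with $S\ne\emptyset$ multiplies the average of $\omega_\nu$ over $Y$ by at most $(1+\varepsilon)/(1-\varepsilon)$. It therefore raises $Z$ by at most $5\varepsilon W$, whatever the adversary answers.
\end{itemize}
Hence the final value satisfies $\E Z\le5n\varepsilon W\le2^{-2h}W$.

We always have $G-Z\le W$. Suppose that the walk neither aborts nor exposes a constraint. By Alice's announcements and Lemma \ref{lem:walk}(c), each listed fact in $F(x)$ belongs to $\cL_y$ for every $y$ in the final $Y$. The payoff is nondecreasing in the facts found, so $G\le Z$. Taking expectations,
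\[
\delta-2^{-2h}\le\P(\text{abort})+\P(\text{a constraint is exposed}).
\]
By Lemma \ref{lem:walk}(a) and the choice of the answers, $\E q\ge(\delta-5\cdot2^{-2h})D(\Phi)\ge(1-1/h)\delta D(\Phi)$. Lemma \ref{lem:walk}(b) now gives
\[
(1-20/h)(1-1/h)\,\delta bD(\Phi)\le(1+2/h)K+2,
\]
which implies the claim. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}(ii)}

Take a correct mechanism of cost $K$.

\subsubsection{A Dispute Finds a False Fact}

Given $x$ and $y$, let the honest strategy for $x$ play against Skeptic's strategy for $\cL_y$. Run this twice with the same random seeds, in the libraries $\cL_y\cup F(x)$ and $\cL_y$. The expected payoffs differ by at least $B$, and any two payoffs differ by at most $W$. The runs coincide unless a fact of $F(x)\setminus\cL_y$ is looked up. So the first run looks up such a fact with probability at least $\delta$.

For fixed seeds, the first run is a deterministic protocol. Bob simulates Skeptic and the judge, and sends the requests and the stop signal. Alice simulates Claimer and her deposits. She answers a lookup by saying whether the fact is in $F(x)$, and Bob combines this with his knowledge of $\cL_y$. The depth is at most $2^h$, and the number of Alice's moves is the disclosure.

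Define a query algorithm on input $z$ as follows: draw the seeds, and run the walk of the resulting protocol, answering its queries from $z$.

\subsubsection{The Walk Imitates a Real Dispute}

Fix $z$, the seeds and $x$. The only randomness left in the walk is at Bob's nodes. Consider a clean record, with final sets $Y$ and $Q$. Its probability is the product $r$ of the fractions kept at those nodes. By \eqref{eq:keep},
\[
|Y|/|\cY|\ge r(1-\varepsilon)^n|\cA|^{-|Q|}.
\]
Since $x$ is regular at the last checkpoint, a fraction at least $\frac{1-\varepsilon}{1+\varepsilon}|\cA|^{|Q|-n}$ of this $Y$ satisfies $y(x)=z$. Now draw $y$ uniformly from $\{y:y(x)=z\}$, a set of density $|\cA|^{-n}$ in $\cY$. It falls in $Y$ with probability at least
\[
r\,(1-\varepsilon)^{n+1}/(1+\varepsilon)\ge r\,(1-2^{-2h}).
\]
In that case, the protocol on $(x,y)$ reaches the record's leaf. Different records for the same $x$ first differ at a node of Bob, so their final sets $Y$ are disjoint.

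Average over $x$ and the seeds, and use Lemma \ref{lem:walk}(a). We obtain a coupling of the walk with a real run on a random pair satisfying $y(x)=z$. With probability at least $1-5\cdot2^{-2h}$, the walk is clean and the two reach the same leaf.

\subsubsection{Counting Queries}

The coupling gives $\E c\le K+5\cdot2^{-h}$ for every $z$. It also shows that, with probability at least $\delta-5\cdot2^{-2h}\ge(1-1/h)\delta$, the walk is clean and Alice has confirmed a fact $f_{j,u}$ whose constraint is violated by $z$. The names in $V_j$ are then constant under the final $\mu$. By density, $V_j\subset Q$, so $\varphi_j$ is exposed. Repetition and Lemma \ref{lem:walk}(b) give
\[
(1-20/h)(1-1/h)\,\delta bR(\Phi)\le(1+2/h)(K+5\cdot2^{-h})+2,
\]
which implies the claim. \qed

\section{Query Complexity of the Examples}\label{app:examples}

To bound $R$ from below, it suffices to bound the expected number of queries of every deterministic algorithm on one random input.

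\subsection{Proof of Proposition \ref{prop:parity}}

The parity skeleton is a variant of Tseitin's formulas, for which a linear bound is proved in \cite{gjw}. The vector values allow a constant close to $1$.

Take $d\ge16/\eta^2$. By \cite{mss}, for infinitely many $n$ there is a connected $d$-regular bipartite graph with $n$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{d-1}$ in absolute value. By the expander mixing lemma, any two sets of size at least $\eta n/2$ on opposite sides are joined by an edge.

For $U\subset V$, let $H_U$ be the graph on $J$ that joins two constraints when they have a common neighbor in $U$. We claim that if $|U|\ge\eta n$, then $H_U$ has a component larger than $(1-\eta/2)n$. Otherwise, $J$ splits into two unions of components, each of size at least $\eta n/2$. For one side, take a component of at least that size if there is one, and collect components greedily if not. Each $v\in U$ has all its neighbors on one side. So at least $\eta n/2$ slots have no neighbor on one fixed side, a contradiction.

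Let $\partial z=(\sum_{v\sim j}z_v(j))_{j\in J}$. The image under $\partial$ of the assignments supported on $U$ consists of the vectors with even weight on every component of $H_U$. Draw $j$ uniformly, and then $z$ uniformly subject to $\partial z=e_{j_0}+e_j$. This is possible since $H_V$ is connected. The only violated constraint is $\varphi_j$.

Condition on the values outside $U$. By the description of the image, the $j$ compatible with these values form one component of $H_U$. Each has the same number of completions. So the conditional law of $j$ is uniform on that component.

Let $t=\lfloor(1-\eta)n\rfloor$. Take a deterministic algorithm, and let it continue until it has made $t$ distinct queries if it stops earlier. For $i\le t$, let $\Gamma_i$ be the large component of $H_U$, where $U$ is the set of slots unqueried after $i$ steps. Then $\Gamma_{i+1}\subset\Gamma_i$, and $\Gamma_{i+1}$ is determined by the first $i$ answers. Given those answers and $j\in\Gamma_i$, the probability that $j\in\Gamma_{i+1}$ is $|\Gamma_{i+1}|/|\Gamma_i|$. Hence
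\[
\E\big[\mathbf{1}_{\{j\in\Gamma_t\}}/|\Gamma_t|\big]=1/n,
\qquad\text{so}\qquad\P(j\in\Gamma_t)\ge1-\eta/2.
\]
If $j\in\Gamma_t$, then $j$ has an unqueried neighbor and nothing is exposed yet. Thus $R(\Phi)\ge(1-\eta/2)(t+1)\ge(1-2\eta)n$. \qed

\subsection{Proof of Proposition \ref{prop:lemma}}

\subsubsection{Randomized Upper Bound}

Order the vertices topologically and let $t=\lceil\sqrt n\rceil$. Query the top. If it is true, a constraint is exposed. Otherwise, sample and descend as in Theorem \ref{thm:sqrt}. This uses at most $3t+1$ queries and succeeds with probability at least $1/2$. By repetition, $R\le6t+2$.

\subsubsection{Randomized Lower Bound}

We use Aaronson's path-resampling argument \cite{aaronson}. Let $T=2^k$. The vertices are the pairs $(i,e)$ with $0\le i\le T$ and $e\in\{0,1\}^k$, so $n=T(T+1)$. The top is $(0,0^k)$. For $i<T$, the premises of $(i,e)$ are $(i+1,e_2\cdots e_k0)$ and $(i+1,e_2\cdots e_k1)$.

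Draw a path $\Pi$ from the top using $T$ fair bits, and make exactly its vertices false. Only the constraint of its endpoint is violated. Draw $s$ uniformly from $\{0,\dots,T-1\}$, and obtain $\Pi'$ by keeping the first $s$ bits and resampling the rest. The pair $(\Pi,\Pi')$ is exchangeable. Given $\Pi$, any fixed vertex lies on the resampled part of $\Pi'$ with probability at most
\[
\frac1T\sum_{i=1}^T2^{-\min(i,k)}\le\frac2T.
\]
In particular, the endpoints differ with probability at least $1-2/T$. In that case, a deterministic algorithm must distinguish the two inputs, so its two runs agree until both query a vertex lying on exactly one path. By exchangeability, the run on $\Pi$ queries a vertex of $\Pi'\setminus\Pi$ with probability at least $(1-2/T)/2$. This probability is also at most $2/T$ times the expected number of queries. Hence $R\ge(T-2)/4$.

\subsubsection{Deterministic Lower Bound}

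In the pebble game, a pebble may be placed on a vertex whose premises all carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni \cite{ptc} construct, for infinitely many $n$, acyclic graphs of in-degree at most two with a vertex that requires $\Omega(n/\log n)$ pebbles. Take it as the top. It suffices to pebble the top with $D+1$ pebbles.

Consider a node of an optimal decision tree at which the top has not been answered true. Let $V_1$ be the set of vertices answered true, and $V_0$ the set of those answered false together with the top. We claim that if the subtree has depth at most $t$, then, starting with pebbles on $V_1$, some vertex of $V_0$ can be pebbled using $t+1$ additional pebbles.

At a leaf, some vertex of $V_0$ has all its premises in $V_1$, and one pebble suffices. At a query to $v$, the claim for the answer `false' pebbles a vertex of $V_0\cup\{v\}$ using $t$ pebbles. If that vertex is in $V_0$, we are done. Otherwise $v$ is not the top. We keep its pebble, remove the other additional ones, and apply the claim for the answer `true'. At the root, $V_1$ is empty and $V_0$ contains only the top. \qed

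\end{document}
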